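# MixGame: Polynomial-Time Mixed Regression with Non-Flat ReLU Networks of Any Depth, Given Tiny Weight Perturbations and High-Precision Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed regression in which each response comes from one of $K$ fully connected ReLU or leaky ReLU networks of arbitrary width and depth. Inputs and weights have bounded bit length, and an adversary chooses both the inputs and the hidden component. The problem is cryptographically hard even for $K=1$. We show that it can be solved in time polynomial in all parameters, depth included, when the responses come from copies of the networks whose parameters have received one exponentially small Gaussian perturbation, and are reported to polynomially many bits. We assume that every input either is *non-flat*, meaning that the gradient with respect to the first-layer biases is nonzero, or switches off a whole layer. This holds with high probability once enough low-order bits of the parameters are random. Our algorithm, *MixGame*, outputs at most $K$ values per input. On all but polynomially many non-flat inputs, one of them is exactly the unperturbed response. The learner is improper, and its precision requirement is far from practical. Under cryptographic assumptions, the perturbation cannot be omitted, and the guarantee cannot be extended to inputs that switch off a layer.

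## 1 Introduction

In *Mixed Regression (MR)*, each observed response is the value of one of $K$ unknown functions, and the learner is not told which. Yen et al. [1] generalized the model so that a hidden binary vector selects several functions to be added. They sought an efficient method that needs no knowledge of the input distribution and accommodates nonlinear components. Their estimator, MixLasso, reaches excess risk $\epsilon$ for linear components by using $O(K/\epsilon)$ of them, and it has a kernel extension.

Two obstacles stand in the way of a distribution-free method with exactly $K$ expressive components. The first is the hidden assignment, which makes fitting two linear components NP-hard [2]. Algorithms for many linear components therefore rely on statistical assumptions. With Gaussian inputs, a sequence of works [3, 4, 5] has reached polynomial time [6, 7].

The second obstacle is the component itself. A ReLU layer is a generalized mixed regression whose hidden binary vector is its activation pattern, and a deep network nests many of these. One hidden layer is already hard to learn under arbitrary distributions [8]. Under Gaussian inputs, there are polynomial-time algorithms for one hidden layer with smoothed weights [9] or positive output weights [10], and an algorithm for deep networks whose cost is exponential in their size [11]. Daniely, Srebro and Vardi [12] showed that networks with a ReLU on the output remain hard after their parameters are randomly perturbed.

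In this work, we remove both obstacles in a high-precision regime. We start from networks with $b$-bit parameters, perturb the parameters far below their last bit, and observe the responses accurately enough to see the perturbation. Under the non-flatness condition of Section 2, the original networks can then be predicted exactly at non-flat inputs, with $K$ guesses per input and polynomially many mistakes on any sequence. To our knowledge, even for $K=1$, no polynomial-time distribution-free learner was known for standard scalar-output networks of unbounded depth in any model of perturbed weights.

The method has two stages. Lattice reduction first extracts from each response the parameter gradient of the network, up to a fixed unknown linear map. This stage adapts the attacks on subset sum [13] and hidden subset sum [14]; see [15, 16] for related uses in regression. Circuits are easy to learn when their intermediate values are shown [17]. Here those values are linearly scrambled, and each layer is multiplied by a different unknown, input-dependent factor. Our main contribution is the second stage, a semidefinite relaxation of degree four that overcomes both difficulties at every depth.

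## 2 Mixed Regression with Deep Components

Let $H=2^b$. Inputs are vectors $x\in\mathbb Z^D$ with $\|x\|_\infty\le H$. Each component $f_1,\dots,f_K$ has $L\ge1$ hidden layers of width $m$:

$$h_0=x,\qquad u_l=W_lh_{l-1}+\beta_l,\qquad h_l=\max(u_l,\alpha u_l),\qquad f(x)=u_{L+1}\in\mathbb R. \tag{1}$$

The slope $\alpha\in[0,1)$ and all parameters are multiples of $1/H$ of magnitude at most $H$. Let $n$ be the total number of parameters in the $K$ networks.

**Observations.** The parameter vector is perturbed once by $\sigma\xi$, where $\xi\sim N(0,I_n)$ and $\sigma$ is a power of two. This gives networks $\tilde f_1,\dots,\tilde f_K$. In each round an adversary, who may know $\xi$, picks an *example* $(x,k)$. The learner sees $x$ and outputs a list of at most $K$ numbers. It then receives a multiple $y$ of $\sigma^2$ with

$$|y-\tilde f_k(x)|\le\sigma^2. \tag{2}$$

It never sees $k$. The round is a *mistake* if the list omits $f_k(x)$. The learner knows the size parameters and $\sigma$.

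**Flatness.** A *gate pattern* at $x$ consists of vectors $z_l\in\{\alpha,1\}^m$ with $h_l=z_l\circ u_l$, where $\circ$ is the entrywise product. It is unique unless some pre-activation is zero. It defines the backpropagated signals

$$\delta_{L+1}=1,\qquad \delta_l=z_l\circ W_{l+1}^{\mathsf T}\delta_{l+1}.$$

An example $(x,k)$ is *non-flat* if $\delta_1\ne0$ for every gate pattern of $f_k$ at $x$. When no pre-activation is zero, $\nabla_xf_k(x)\neq0$ is sufficient. The example is *dead* if $\alpha=0$ and all pre-activations in some hidden layer of $f_k$ are negative.

**Assumption 1.** *Every example presented is non-flat or dead.*

**Scales.** Put $Q=H^{2L+1}$, $A=2H(m+D+1)$, $G=A^{10(L+1)}$ and $\bar h=(1,h)$. By induction over the layers, the entries of $u_l$, $\delta_l$ and $\delta_l\bar h_{l-1}^{\mathsf T}$ are multiples of $1/Q$, and

$$\|u_l\|_\infty\le HA^l,\qquad \|\delta_l\|_\infty\le A^{L+1-l},\qquad \|W_l\|_F^2\le G. \tag{3}$$

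## 3 MixGame: Convex Prediction via a Symmetric Game

The *feature vector* of an example is its scaled parameter gradient, placed in the block of its component:

$$\phi(x,k):=Q\;e_k\otimes\big(\delta_l\bar h_{l-1}^{\mathsf T}\big)_{l=1}^{L+1}\in\mathbb Z^n,\qquad \|\phi\|_\infty\le G. \tag{4}$$

It is computed in the unperturbed network $f_k$, with ties between gate patterns resolved by the gates of $\tilde f_k$. The learner does not observe $\phi$. Section 4.1 shows how it obtains the value $v=f_k(x)$ and a rational vector $g$ with $\phi=\Phi g$, where $\Phi$ is unknown and injective.

Suppose for now that all examples come from one component. Keep a *dictionary* $(x_i,g_i,v_i)_{i=1}^s$ whose tensors $g_i^{\otimes4}$ are linearly independent, so that $s\le n^4$. With $\Lambda=(nG)^{4n^4}$, define

$$\mathcal P:=\Big\{\lambda\in[-\Lambda,\Lambda]^s:\ \sum_i\lambda_i=1,\ \ \sum_i\lambda_i\,g_i^{\otimes2}(g_i^{\otimes2})^{\mathsf T}\succeq0\Big\}. \tag{5}$$

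A point of $\mathcal P$ is a signed mixture of the stored examples under which squares of quadratic forms in $\phi$ have nonnegative mean. This is a moment relaxation [18] described through samples, as in [19]. It plays the part that the MAX-CUT relaxation of $zz^{\mathsf T}$ plays in [1], and it can be written down without knowing $\Phi$.

To choose a mixture for a new input, we compare the stored examples in pairs. Given skew-symmetric $s\times s$ matrices $B=(B_0,\dots,B_{D+1})$, let

$$B(x):=B_0+\sum_{d=1}^Dx^{(d)}B_d+\|x\|^2B_{D+1},$$

where $x^{(d)}$ is the $d$-th coordinate of $x$. MixGame finds $\lambda\in\mathcal P$ such that

$$\lambda^{\mathsf T}B(x)\lambda'\le\frac1{8Q^2}\qquad\text{for all }\lambda'\in\mathcal P, \tag{6}$$

and predicts the multiple of $1/Q$ nearest to $\sum_i\lambda_iv_i$. Such a $\lambda$ exists by the minimax theorem, since $\lambda^{\mathsf T}B(x)\lambda=0$. It is a signed analogue of the von Neumann winner used for dueling bandits [20].

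We will show that some $B^*$ makes this prediction correct at every non-flat example whose tensor $g^{\otimes4}$ lies in the span of the dictionary. Each error then supplies a hyperplane separating the current $B$ from $B^*$.

## 4 Algorithm

The algorithm maintains a *basis* of past examples with linearly independent feature vectors. These vectors are the columns of $\Phi$. The *anchor* of an example in their span is the smallest index at which its vector $g$ is nonzero. By the block structure of (4), an example has the same component as its anchor.

---

**Algorithm 1** MixGame

Start with an empty basis. Keep one learner (Section 4.2) for each pair $\{i,j\}$ of basis indices, allowing $i=j$. In each round:

1. Obtain a prediction at $x$ from every active learner, and output the list of Section 4.3.
2. Receive $y$ and decode it (Section 4.1).
3. If the example is independent of the basis, add it to the basis and reset all learners.
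4. Otherwise pass $(x,g,v)$ to every active learner whose pair contains the anchor.

---

### 4.1 Decoding the Responses

Fix a power of two $\rho<1$ as the failure probability, and set

$$C_1=2^{n+1}(n+1)(nG)^n,\qquad C=(n+2)GC_1,\qquad \eta=\frac{3nG\sigma^2}{\rho},\qquad \sigma_0=\frac{\rho^2}{(3C)^{n+4}}.$$

Thus $\log(1/\sigma_0)=O(n^2L(b+\log n)+\log(1/\rho))$.

Let $v$ be the multiple of $1/Q$ nearest to $y$. Let $y_1,\dots,y_r$ be the responses of the basis, and put $y_{r+1}=y$. Apply the LLL algorithm to the lattice

$$\Big\{\big(c,\ \eta^{-1}\textstyle\sum_ic_iy_i\big):c\in\mathbb Z^{r+1}\Big\}.$$

In polynomial time it returns a nonzero vector at most $2^{r/2}$ times as long as a shortest one [21]. If that vector has length at most $C_1$, set $g=-(c_1,\dots,c_r)/c_{r+1}$. Otherwise declare the example independent.

### 4.2 Learning the Game

A learner holds a dictionary, a table of its errors, and a run of the ellipsoid method whose current centre is $B$. If $x$ is in the table, it predicts the value last recorded there. Otherwise it predicts by (6), or predicts $0$ if the dictionary is empty.

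After a wrong prediction, it checks whether the table contains the same $g$ with a different input. If so, it does nothing. If not, it records $(x,g,v)$ in the table and makes one of two updates.

* If $g^{\otimes4}$ is outside the span of the dictionary, it adds the example to the dictionary and restarts the ellipsoid method.
* Otherwise it writes $g^{\otimes4}=\sum_i\lambda_i^*g_i^{\otimes4}$ and makes the central cut that keeps
$$\{B':\ \lambda^{\mathsf T}B'(x)\lambda^*\ge\lambda^{\mathsf T}B(x)\lambda^*\}, \tag{7}$$
where $\lambda$ is its solution of (6). A vacuous cut is counted but leaves $B$ unchanged.

The ellipsoid method is also restarted after $T$ cuts, where $T=\mathrm{poly}(n,b)$ is fixed in Section 7.1. The learner becomes inactive if its table exceeds $M_0=(n^4+L+1)(T+1)$ entries. Using the ellipsoid method to bound mistakes goes back to Maass and Turán [22].

### 4.3 Rounding to $K$ Components

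There may be many more than $K$ anchors, and we do not know which of them share a component. Say that anchor $i$ *survives* at $x$ if all active learners whose pair contains $i$ make the same prediction. The output list is the set of these predictions over all surviving anchors.

## 5 Analysis

### 5.1 Convergence Analysis

**Theorem 1.** *Let $\sigma\le\sigma_0$. With probability at least $1-\rho$ over the perturbation, the following holds for every sequence of examples satisfying Assumption 1.*

1. *Every list output by Algorithm 1 has at most $K$ entries.*
2. *The algorithm changes its state in at most $M=\mathrm{poly}(n,b)$ rounds, and these include all mistakes on non-flat examples.*
3. *Each round takes $\mathrm{poly}(n,b,\log(1/\sigma))$ bit operations.*

The exponents are absolute constants. The proof rests on two lemmas, and only the first uses randomness.

**Lemma 1.** *Let $\sigma\le\sigma_0$. With probability at least $1-\rho$, simultaneously for all examples and bases: the gates of $\tilde f_k$ form a gate pattern of $f_k$; the decoded value $v$ equals $f_k(x)$; and the decoder correctly reports independence or returns $g$ with $\phi=\Phi g$.*

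**Lemma 2.** *For every dictionary drawn from one component $f$, there is a tuple $B^*$ of skew-symmetric matrices, with entries of magnitude $G^{O(L)}$, that has the following property. If a non-flat example of $f$ satisfies $g^{\otimes4}=\sum_i\lambda^*_ig_i^{\otimes4}$, then $\lambda^*\in\mathcal P$ and*

$$\lambda^{\mathsf T}B^*(x)\lambda^*\ \ge\ \Big(\sum_i\lambda_iv_i-f(x)\Big)^2\qquad\text{for all }\lambda\in\mathcal P. \tag{8}$$

The difficulty in Lemma 2 is that $\phi$ contains $h_l$ only after multiplication by $\delta_{l+1}$. Clearing all of these factors at once would raise the degree of the relaxation with $L$. Instead, we give each layer its own weighting of the mixture. A skew-symmetric comparison transfers an error bound from one weighting to the next, so that depth affects only the bit length of $B^*$.

Assumption 1 holds for any networks once their low-order bits are randomized.

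**Lemma 3.** *Let $\mathcal X$ be a set of inputs. Suppose the unperturbed parameters are independent, and none takes any single value with probability above $\pi$. With probability at least $1-KL(m|\mathcal X|+2^{mL})\pi$, every example with $x\in\mathcal X$ is non-flat or dead.*

For Boolean inputs, it suffices to append $O(D+mL+\log(K/\rho))$ random bits to each parameter and increase $b$ accordingly. The randomized networks are then the targets. When $\alpha>0$ nothing is dead, so Theorem 1 bounds all mistakes on every Boolean input sequence.

### 5.2 Generalization Analysis

**Theorem 2.** *Let $\sigma\le\sigma_0$, and draw examples $(x,k)$ independently from any distribution supported on non-flat or dead examples. From $N=(M+1)\lceil\epsilon^{-1}\ln((M+1)/\rho)\rceil$ observations $(x,y)$, one can construct in polynomial time functions $\hat f_1,\dots,\hat f_K$, each computable in polynomial time, such that with probability at least $1-2\rho$,*

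$$\Pr\big[(x,k)\text{ is non-flat and }f_k(x)\notin\{\hat f_1(x),\dots,\hat f_K(x)\}\big]\le\epsilon.$$

Suppose that no example is dead and that $|f_k(x)|\le1$ on the support. Clipping the predictions to $[-1,1]$ then gives $\mathbb E\min_j\frac12(f_k(x)-\hat f_j(x))^2\le2\epsilon$. This is the standard-MR form of the risk in [1], attained with exactly $K$ functions. The guarantee concerns the list as a whole, and an individual $\hat f_j$ need not follow a single component.

## 6 Limits of the Result

**Proposition 1.** *Let $K=1$ and $\alpha=0$.*

1. *If pseudorandom functions exist, no polynomial-time learner achieves the guarantee of Theorem 2 from unperturbed responses, even when every example is non-flat.*
2. *Extending that guarantee to dead examples, even for $L=2$, would give a polynomial-time PAC learner for intersections of halfspaces on $\{0,1\}^D$. The latter task is hard under lattice assumptions [8].*

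The mechanism in the second part is that of [12].

Our results require $\sigma$ to be exponentially small, and they tolerate response errors only up to $\sigma^2$. We do not know whether time polynomial in the depth is possible for inverse-polynomial $\sigma$. We do not recover the weights, and we do not treat sums of several networks selected by a free hidden vector. In particular, we do not settle the questions in [1] about the MixLasso estimator itself.

## 7 Appendix

### 7.1 Proof for Theorem 1

We use two results from [23].

* **Convex minimization** (Theorem 4.3.13). Suppose a convex body has a membership oracle and known inner and outer balls. A convex function that can be evaluated to any precision can be approximately minimized over it, at an approximately feasible point. The number of operations and oracle calls is polynomial in the input length and the number of bits of accuracy.
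* **Central cuts** (Section 3.2). Let $0<r_0\le1\le R$, and start the ellipsoid method with rounding from the ball of radius $2R$ in $\mathbb R^d$. It retains every point of that ball that satisfies all cuts. After $\mathrm{poly}(d,\log(R/r_0))$ cuts, its volume is less than that of a ball of radius $r_0$. Its centres have polynomial bit length.

Work on the event of Lemma 1.

**Solving the game.** Within the hyperplane $\sum_i\lambda_i=1$, the set $\mathcal P$ contains the standard simplex and lies in a box of side $2\Lambda$. Membership is decided exactly by Gaussian elimination. The first result therefore evaluates the convex function $\lambda\mapsto\max_{\lambda'\in\mathcal P}\lambda^{\mathsf T}B(x)\lambda'$ to any precision, and a second application minimizes it. The minimum is zero and the Lipschitz constant is $2^{\mathrm{poly}(n,b)}$. Solve to exponentially high accuracy, and move the solution slightly toward the centre of the simplex. This gives an exactly feasible $\lambda$ satisfying (6).

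**Valid cuts.** Call a learner *pure* if its two anchors have the same component. A pure learner receives examples of that component only, so its table lookups are correct on them.

Suppose it makes a cut on a non-flat example. Its prediction was wrong, so $|\sum_i\lambda_iv_i-f(x)|\ge1/(2Q)$. By (6) and Lemma 2,

$$\lambda^{\mathsf T}\big(B^*(x)-B(x)\big)\lambda^*\ \ge\ \frac1{4Q^2}-\frac1{8Q^2}=\frac1{8Q^2}.$$

The linear functional $B'\mapsto\lambda^{\mathsf T}B'(x)\lambda^*$ has norm at most $2^{\mathrm{poly}(n,b)}$. Hence (7) retains a ball of radius $r_0=2^{-\mathrm{poly}(n,b)}$ around $B^*$. Also $\|B^*\|\le R=2^{\mathrm{poly}(n,b)}$, and the dimension is at most $(D+2)n^8$.

Take $T$ to be the corresponding bound in the second result. Then no run of a pure learner consists of $T$ cuts on non-flat examples.

**Dead examples.** If layer $l$ is switched off, then $h_l=0$ and $\delta_1,\dots,\delta_l$ vanish. The later layers do not depend on $x$, in either the original or the perturbed network. The dead examples of one component therefore have at most $L$ distinct feature vectors.

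A pure learner never records an input twice, and it never records the same $g$ at two inputs. So it records at most $L$ dead examples, and at most $L$ of its runs reach $T$ cuts. At most $n^4$ runs end with an addition to the dictionary. Its table thus has at most $n^4+(n^4+L+1)T\le M_0$ entries, and a pure learner never becomes inactive.

**List size.** Two surviving anchors of the same component share a pure learner, so they contribute the same value. The list has at most $K$ entries.

**Mistakes.** Consider a mistake on a non-flat example that does not enlarge the basis. Some active learner containing its anchor predicted wrongly, since otherwise the anchor would have survived with the correct value.

The feature vector contains $\delta_1(1,x)^{\mathsf T}$ with $\delta_1\ne0$, so it determines $x$. The same $g$ therefore cannot occur in a table with a different input, and that learner records the example.

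The basis grows at most $n$ times. For each basis there are at most $n^2$ learners, and each records at most $M_0+1$ examples. We may take $M=n+n^3(M_0+1)$. All stored data have polynomial bit length, which gives the time bound. ∎

### 7.2 Proof for Lemma 1

Let $\kappa=\sigma\|\xi\|_\infty$. By Markov's inequality, $\kappa^2\le2n\sigma^2/\rho$ with probability at least $1-\rho/2$. Since $C\ge nG^2$ and $\sigma\le\sigma_0$, this gives $G\kappa\le1/(4G)$.

**Gates and values.** The activation is 1-Lipschitz. By induction, the perturbation changes each entry of $u_l$ by at most $\kappa HA^l\le G\kappa$. A nonzero unperturbed pre-activation has magnitude at least $1/Q\ge1/G$, so it keeps its sign. The perturbed gates therefore form a gate pattern of $f_k$. Moreover $|y-f_k(x)|\le G\kappa+\sigma^2<1/(2Q)$, so $v=f_k(x)$.

**Linearization.** Freeze these gates. The output is then a sum over paths of products of parameters, slopes and one entry of $(1,x)$. Expand it in the perturbation. The constant term is $f_k(x)$ and the linear term is $\sigma\langle\xi,\phi\rangle/Q$.

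The remaining terms total at most $\kappa^2$ times the output of the linear network with all parameters $H+1$ and all inputs $H$. This is at most $G\kappa^2$.

The last part of the gradient is $\bar h_L$. Hence $f_k(x)=\langle\iota,\phi\rangle/Q$, where $\iota$ holds the output-layer parameters of all components and is zero elsewhere. With $\vartheta=(\iota+\sigma\xi)/Q$, every example satisfies

$$|y-\langle\vartheta,\phi\rangle|\le G\kappa^2+\sigma^2\le\eta. \tag{9}$$

**No accidental relations.** For nonzero $w\in\mathbb Z^n$, the variable $\langle\vartheta,w\rangle$ is Gaussian with standard deviation at least $\sigma/Q$. By a union bound,

$$|\langle\vartheta,w\rangle|>C\eta\qquad\text{for all }w\in\mathbb Z^n\text{ with }0<\|w\|_\infty\le C, \tag{10}$$

except with probability $(3C)^nC\eta Q/\sigma\le3C^3(3C)^n\sigma/\rho\le\rho/2$.

**Decoding.** Suppose $\phi_1,\dots,\phi_{r+1}$ are dependent. Cramer's rule gives an integer relation $c\neq0$ with $\|c\|_\infty\le(nG)^n$. By (9), its lattice vector has length at most $\|c\|_2+\|c\|_1\le2(n+1)(nG)^n$. So LLL returns a vector of length at most $C_1$.

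Conversely, take any nonzero lattice vector of length at most $C_1$, and let $w=\sum_ic_i\phi_i$. Then $\|w\|_\infty\le C$, and (9) gives $|\langle\vartheta,w\rangle|\le(n+2)C_1\eta\le C\eta$. By (10), $w=0$. The basis is independent, so $c_{r+1}\ne0$ and the returned $g$ is correct. ∎

### 7.3 Proof for Lemma 2

**Feasibility.** Applying $\Phi^{\otimes4}$ gives $\phi^{\otimes4}=\sum_i\lambda_i^*\phi_i^{\otimes4}$. The tensors on the right are independent and integral, so Cramer's rule gives $\|\lambda^*\|_\infty\le\Lambda$. The output-bias coordinate of every feature vector of $f$ equals $Q$, so $\sum_i\lambda_i^*=1$. The matrix in (5) equals $g^{\otimes2}(g^{\otimes2})^{\mathsf T}$. Thus $\lambda^*\in\mathcal P$.

**One weighting per layer.** Define functions of the input by

$$\nu_l=\|\delta_l\|^2\|\delta_{l+1}\|^2\quad(1\le l\le L),\qquad\nu_{L+1}=1.$$

A star denotes evaluation at the new input $x$. Since $\delta_1^*\ne0$, every $\delta_l^*$ is nonzero. The scales of Section 2 then give $1/G\le\nu_l^*\le G$.

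Fix $\lambda\in\mathcal P$, and write $\mathsf E[F]=\sum_i\lambda_iF(x_i)$ and $\mathsf E_l[F]=\mathsf E[\nu_lF]$. For $l\le L$,

$$\mathsf E_l[F^2]\ge0\qquad\text{whenever }F\text{ is affine in }(h_{l-1},h_l). \tag{11}$$

Indeed, $\nu_lF^2=\sum_{i,j}(\delta_{l,i}\,\delta_{l+1,j}F)^2$. Each bracket is a quadratic form in $\phi$, because $\delta_{l,i}\bar h_{l-1}$ and $\delta_{l+1,j}\bar h_l$ are linear in $\phi$. So (5) applies. Likewise, (11) holds for $l=L+1$ when $F$ is affine in $h_L$. The same factorization shows that $\nu_l$ times any polynomial of degree at most two in these variables is a quartic form in $\phi$.

Define the errors at the input and output of a layer by

$$I_l=\mathsf E_l\|h_{l-1}-h_{l-1}^*\|^2,\qquad O_l=\mathsf E_l\|h_l-h_l^*\|^2.$$

Both are nonnegative by (11). We bound them in turn by scores $S(x',x'')$ that change sign when their arguments are exchanged. Primes indicate the argument at which a quantity is evaluated, and we abbreviate

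$$[S]:=\sum_i\lambda_iS(x_i,x).$$

**Step 1: the input.** Let

$$S^{\rm in}_x=\nu_1'\|x'-x\|^2-\nu_1''\|x''-x\|^2.$$

Then $[S_x^{\rm in}]=I_1$.

**Step 2: the activation.** For one unit of layer $l$, put

$$p=\frac{h-\alpha u}{1-\alpha}=\max(u,0),\qquad q=\frac{h-u}{1-\alpha}=\max(-u,0).$$

Both are affine in $(h_{l-1},h_l)$. At every input, $pq=0$ and $u=p-q$. Define the skew-symmetric score

$$\chi(x',x'')=p'q''(p'-q'')+q'p''(q'-p'').$$

Let $d=u-u^*$. Let $e=q$ if $u^*\ge0$, and $e=p$ otherwise.

* If $u^*\ge0$, then $qd=-q^2-qu^*$. Hence $\chi(\cdot,x)=|u^*|(2e^2+ed)$ and $h-h^*=d+(1-\alpha)e$.
* If $u^*<0$, then $pd=p^2+p|u^*|$. Hence $\chi(\cdot,x)=|u^*|(2e^2-ed)$ and $h-h^*=\alpha d+(1-\alpha)e$.

Since $2e^2\pm ed=e^2+(e\pm d/2)^2-d^2/4$, inequality (11) gives

$$\mathsf E_l[\chi(\cdot,x)]\ \ge\ G^{-1}\mathsf E_l[e^2]-G\,\mathsf E_l[d^2] \tag{12}$$

whenever $1/G\le|u^*|\le G$. The only other possibility is $u^*=0$. In that case $\chi(\cdot,x)=0$ and $d^2=p^2+e^2$, so (12) still holds. In every case, (11) also gives

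$$\mathsf E_l[(h-h^*)^2]\le2\mathsf E_l[e^2]+2\mathsf E_l[d^2]. \tag{13}$$

Let $\Sigma_e$ and $\Sigma_d$ be the sums of $\mathsf E_l[e^2]$ and $\mathsf E_l[d^2]$ over the units of the layer. The matrix $\mathsf E_l[(h_{l-1}-h^*_{l-1})(h_{l-1}-h^*_{l-1})^{\mathsf T}]$ is positive semidefinite with trace $I_l$. Therefore $\Sigma_d\le\|W_l\|_F^2I_l\le GI_l$.

Set $S_l^{\rm act}=\nu_l'\nu_l''\sum_{\text{units}}\chi$. By (12), $[S_l^{\rm act}]\ge G^{-2}\Sigma_e-G^2\Sigma_d$. Together with (13), this yields

$$O_l\le2G^2[S_l^{\rm act}]+4G^5I_l. \tag{14}$$

**Step 3: changing the weighting.** The errors $O_l$ and $I_{l+1}$ concern the same vector $h_l$ under different weightings. Let

$$S_l^{\rm copy}=(\nu'_{l+1}\nu''_l-\nu'_l\nu''_{l+1})\,\|h_l'-h_l''\|^2.$$

This score is skew-symmetric, and

$$[S_l^{\rm copy}]=\nu_l^*I_{l+1}-\nu_{l+1}^*O_l\ge G^{-1}I_{l+1}-GO_l.$$

We have used a lower bound only on the true weight $\nu_l^*$, so the mass $\mathsf E[\nu_l]$ is allowed to vanish. Combining with (14),

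$$I_{l+1}\le G[S_l^{\rm copy}]+2G^4[S_l^{\rm act}]+4G^7I_l. \tag{15}$$

**Step 4: summing over layers.** Define

$$S_x=G\Big((4G^7)^LS_x^{\rm in}+\sum_{l=1}^L(4G^7)^{L-l}\big(GS_l^{\rm copy}+2G^4S_l^{\rm act}\big)\Big).$$

Unrolling (15) gives $GI_{L+1}\le[S_x]$. The output $f$ is affine in $h_L$ and $\mathsf E[1]=1$, so (11) gives

$$(\mathsf E[f]-f^*)^2\le\mathsf E[(f-f^*)^2]\le GI_{L+1}\le[S_x]. \tag{16}$$

Let $B^*(x)_{ij}=S_x(x_i,x_j)$. This matrix is skew-symmetric. It depends on $x$ only through $S_x^{\rm in}$, which is affine in $x$ and $\|x\|^2$. So it has the required form, and (3) bounds its coefficients by $G^{O(L)}$.

Finally, for fixed $x$ and $x_i$, the function $S_x(x_i,\cdot)$ is a quartic form in $\phi$, by the remark after (11). Hence $S_x(x_i,x)=\sum_j\lambda_j^*S_x(x_i,x_j)$. It follows that $[S_x]=\lambda^{\mathsf T}B^*(x)\lambda^*$, and (16) is (8). ∎

### 7.4 Proof for Lemma 3

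Fix an example and a hidden unit, and condition on all parameters except the unit's bias. Its pre-activation is zero with probability at most $\pi$. So no ties occur, except with probability $KLm|\mathcal X|\pi$.

Next fix a component and one of its $2^{mL}$ slope patterns that has a nonzero slope in every layer. Some coordinate of $\delta_1$ is then a nonzero polynomial of degree $L$ in the weights, because distinct paths give distinct monomials. By the Schwartz–Zippel lemma, it vanishes with probability at most $L\pi$.

Take a union bound over components and patterns. Outside these events, an example that is not dead has a unique gate pattern, which has a nonzero slope in every layer. It is therefore non-flat. ∎

### 7.5 Proof for Theorem 2

Condition on the event of Theorem 1, and let $t=\lceil\epsilon^{-1}\ln((M+1)/\rho)\rceil$. Run Algorithm 1 until one state persists for $t$ consecutive examples. There are at most $M+1$ states, so this takes at most $N$ examples.

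Every mistake on a non-flat example changes the state. A state for which such mistakes have probability above $\epsilon$ therefore persists with probability at most $(1-\epsilon)^t\le\rho/(M+1)$. Take a union bound over the states, and let $\hat f_j(x)$ be the $j$-th entry of the final state's list, padded with zeros. ∎

### 7.6 Proof for Proposition 1

For the first part, a NAND gate on bits $a,a'$ equals $1-\max(a+a'-1,0)$. Every polynomial-size circuit $F$ on $\{0,1\}^D$ is therefore a polynomial-size ReLU network. Add a separate chain of units that carries $x^{(1)}+1$ to the output. Its first unit has backpropagated signal $1$, so every example is non-flat. The response is $F(x)+x^{(1)}+1$, and predicting it would predict a pseudorandom $F$.

For the second part, consider an intersection $\{x:\langle a_i,x\rangle\le t_i\text{ for all }i\}$ with integer coefficients. Let

$$f(x)=\max\Big(\tfrac12-\sum_i\max\big(2\langle a_i,x\rangle-2t_i-1,\,0\big),\ 0\Big),$$

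and give the unused second-layer units zero weights and bias $-1$. Inside the intersection, the first layer is switched off and $f=1/2$. Outside it, the second layer is switched off and $f=0$.

On the event of Lemma 1, the perturbed output is $\tilde W_3\max(\tilde\beta_2,0)+\tilde\beta_3$ inside the intersection and $\tilde\beta_3$ outside it. The joint law of these two numbers does not depend on the halfspaces. A reduction can draw them itself and convert Boolean labels into responses satisfying (2). Predicting $f$ then predicts membership in the intersection. ∎
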